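\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\widetilde\alpha}

\begin{document}
\title{\bf\Large Clustering of high values in random fields\\ on graphs and metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Pereira, Martins and Ferreira expressed the extremal index of a non-stationary planar random field as one minus an average of local tail dependence coefficients. We study which index sets support such a formula. The sites form arbitrary finite sets and the margins are identical. One graph prescribes where a Leadbetter-type mixing condition is imposed, with no rate, and a second graph prescribes the neighborhoods. We assume that the sites can be divided into boundedly many parts whose two-step neighborhoods in the first graph are small. We prove that the number of clusters is asymptotically Poisson for every mixing field if and only if two deterministic obstructions are absent. The formula then holds exactly when this number is uniformly integrable. The planar theorem is a special case. On Euclidean lattice cubes of growing dimension $d$, with mixing at distance $l\geq2\sqrt d$ and neighborhoods of radius $r\geq4l$ small relative to the side, the obstructions are absent if and only if $r/(l\sqrt d)$ stays away from zero. Under coordinatewise mixing and uniform integrability, neighborhoods covering a fraction $1/k_n$ of each coordinate need only the rate $k_n\alpha_n\to0$, and this rate is optimal.

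{\bf Key Words:} Random field, spatial extremal index, mixing condition, Poisson limit, random zero set
\end{quote}

\section{Introduction}

A flood, a heat wave or an overload is seldom recorded at one site only. The sites may lie on a map, along a river or road network, or in a parameter space of high dimension. In each case one would like to infer the law of the overall maximum from the joint behavior of nearby exceedances. The extremal index provides this link.

Let $A=\{A_n\}_{n\geq1}$ be finite sets with $f(n)=\sharp A_n\to\infty$. By a random field we mean an array $\mathbf Z_A=\{Z_n(x):x\in A_n\}_{n\geq1}$ of variables with a common distribution function $F=1-\overline F$. A single field observed on growing sets is a particular case. We write $M_n(C)=\bigvee_{x\in C}Z_n(x)$, with $M_n(\emptyset)=-\infty$. All levels $u_n$ in this paper satisfy
\begin{equation}\label{levels}
\tau_n:=f(n)\overline F(u_n)\longrightarrow\tau\in(0,\infty).
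\end{equation}

\begin{definition}[\cite{PMF}]
The number $\theta_A$ is the spatial extremal index of $\mathbf Z_A$ if $P(M_n(A_n)\leq u_n)\to\exp(-\theta_A\tau)$ whenever \eqref{levels} holds.
\end{definition}

For a family $\V$ of neighborhoods $V(x)\subset A_n$, which may depend on $n$, put
\[
\lambda_n(\V)=\frac1{f(n)}\sum_{x\in A_n}P\big(M_n(V(x))>u_n\mid Z_n(x)>u_n\big).
\]
Our subject is the formula
\begin{equation}\label{formula}
P(M_n(A_n)\leq u_n)-\exp\big(-\tau(1-\lambda_n(\V))\big)\longrightarrow0,
\end{equation}
which identifies $\theta_A$ with $1-\lim\lambda_n(\V)$.

For stationary sequences, \eqref{formula} goes back to O'Brien (\cite{OB}) and Chernick et al.\ (\cite{CHM}), under mixing conditions of the type used by Leadbetter (\cite{L}). Coordinatewise mixing for fields is due to Leadbetter and Rootz\'en (\cite{LR}). Pereira, Martins and Ferreira (\cite{PMF}, Proposition 3.1) proved \eqref{formula} for non-stationary fields on $A_n\subset\mathbb R^2$. They cut $A_n$ into $k_n^2$ blocks and impose a local condition $D''$ in each block. They also require that $k_n^2$ times the mixing coefficient tends to zero and that
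\begin{equation}\label{pmf}
k_nl_nf_i(n)/f(n)\longrightarrow0,\qquad i=1,2,
\end{equation}
where $l_n$ is the mixing lag and $f_i(n)$ is the number of distinct $i$-th coordinates. This excludes sites in general position, for which $f_i(n)=f(n)$.

Soja-Kukie{\l}a (\cite{SK}) later obtained \eqref{formula} for stationary fields on boxes of $\mathbb Z^d$, with a necessary and sufficient local condition. R{\o}nn-Nielsen and Stehr (\cite{RS}) extended the formula to the lattice points of unions of convex bodies and proved Poisson limits for cluster counts. They too need the number of blocks times the mixing coefficient to vanish. Passeggeri and Wintenberger (\cite{PW}) treated stationary regularly varying fields on general subsets of $\mathbb Z^d$, and Auld and Papastathopoulos (\cite{AP}) treated non-stationary sequences. For arbitrary graphs there are the bounds of Arratia et al.\ (\cite{AGG}) and Isaev et al.\ (\cite{IRZZ}). These rest on mixing conditional on a single rare event, which a Leadbetter-type condition does not provide (see \cite{IRZZ}, Section 2.1).

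In this paper we replace the plane and its blocks by two arbitrary sequences of graphs, and we impose no mixing rate. The main result is Proposition \ref{main}. Under a smallness assumption on the first graph, it gives a necessary and sufficient geometric condition for \eqref{formula} to hold for all mixing fields with uniformly integrable cluster counts. The smallness assumption concerns two-step neighborhoods, and its one-step version is necessary. When the geometric condition holds, uniform integrability is necessary as well. All these hypotheses follow from those of \cite{PMF}.

Section 2 deals with long range dependence, and Section 3 contains the characterization. In Section 4 we find how large the neighborhoods must be in metric spaces, and we return to coordinatewise mixing. Section 5 concludes, and the appendices contain the proofs.

\section{Asymptotic spatial independence on graphs}

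Let $\mu_n$ be the uniform probability on $A_n$, let $\mu_n^2=\mu_n\otimes\mu_n$, and let $X_n=\{x\in A_n:Z_n(x)>u_n\}$ be the exceedance set. A \emph{graph} $G=\{G_n\}$ is a sequence of reflexive symmetric relations $G_n\subset A_n^2$. We write $G_n(C)$ for the set of sites adjacent to some site of $C$, so that $C\subset G_n(C)$. The graph $G^j$ joins sites at most $j$ steps apart. Two sets $C,D$ are \emph{$G$-separated} if $D\cap G_n(C)=\emptyset$.

\begin{definition}
The field $\mathbf Z_A$ satisfies condition $D(u_n,G)$ if
\begin{equation}\label{alpha}
\alpha_n=\sup\big|P(M_n(C\cup D)\leq u_n)-P(M_n(C)\leq u_n)P(M_n(D)\leq u_n)\big|
\end{equation}
tends to zero, the supremum being over $G$-separated sets $C,D\subset A_n$.
\end{definition}

This is condition (2.6) of \cite{IRZZ}. Passing to complements gives, for $G$-separated sets,
\begin{equation}\label{hit}
P(X_n\text{ meets both }C\text{ and }D)\leq\tau_n^2\mu_n(C)\mu_n(D)+\alpha_n .
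\end{equation}
The next notion will take the place of \eqref{pmf}.

\begin{definition}
A graph $G$ is thin if for every $\eps>0$ there is an integer $m$ such that, for all large $n$, some partition $B_1,\dots,B_m$ of $A_n$ satisfies
\[
\sum_{i=1}^m\mu_n(B_i)\,\mu_n(G_n(B_i))\leq\eps .
\]
\end{definition}

Empty parts are allowed, and refining the partition cannot increase the sum. The set $G_n(B_i)$ may be much larger than $B_i$, so the usual removal of block boundaries is not available. We use instead a recursion close to the induction in \cite{IRZZ}, Section 3.

\begin{lem}\label{rec}
Let $B_1,\dots,B_m$ be a partition of $A_n$. Let $T_n$ be the number of indices $i$ such that $X_n$ meets $B_i$ but not $G_n(B_i)\cap(B_1\cup\dots\cup B_{i-1})$. Then, for $0\leq s\leq1$,
\[
\big|Es^{T_n}-\exp(-(1-s)ET_n)\big|\leq3\tau_n^2\sum_{i=1}^m\mu_n(B_i)\mu_n(G_n^2(B_i))+3^{m+1}\alpha_n .
\]
\end{lem}

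We now relate $D(u_n,G)$ to coordinatewise mixing. Let $A_n\subset\mathbb R^d$, let $\pi_i$ be the projections, and let $l_n\geq1$ be integers. Denote by $\ta_n$ the supremum \eqref{alpha} taken over the sets $C,D$ such that, for some $i$, at least $l_n$ values of $\pi_i(A_n)$ lie strictly between $\max\pi_i(C)$ and $\min\pi_i(D)$. This is the coefficient of \cite{PMF}, in the form used in the proofs there.

Suppose that $A_n$ is divided into $m_n$ blocks by successive cuts, each of which splits one current piece by a hyperplane orthogonal to some axis $i$. The \emph{margin} of such a cut consists of the sites of that piece whose $i$-th coordinate is among the first $l_n$ values of $\pi_i(A_n)$ beyond the cut.

\begin{lem}\label{blocks}
Suppose that $m_n\ta_n\to0$, and that the largest block and the union of the margins have $o(f(n))$ sites. Let $G$ join sites lying in the same block. Then $G=G^2$ is thin, $D(u_n,G)$ holds, and
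\[
P(M_n(A_n)\leq u_n)-\exp\Big(-\sum_{\text{blocks }B}P(M_n(B)>u_n)\Big)\longrightarrow0 .
\]
\end{lem}

\section{Local spatial dependence and the choice of neighborhoods}

Let $H$ be a second graph, whose adjacent sites we call neighbors. Fix any total order $\prec$ on each $A_n$, and let $\V_H$ be the family
\[
V_H(x)=\{y\succ x:(x,y)\in H_n\},\qquad x\in A_n .
\]
We count clusters by their last sites:
\[
W_n=\sharp\{x\in X_n:X_n\cap V_H(x)=\emptyset\}.
\]
Then $EW_n=\tau_n(1-\lambda_n(\V_H))$, so $\{W_n\}$ is tight. Also, $W_n=0$ if and only if $M_n(A_n)\leq u_n$. We call $W_n$ \emph{asymptotically Poisson} if each of its limit laws along subsequences is Poisson, possibly with mean zero.

The count $W_n$ can go wrong by splitting one cluster in two or by merging two clusters. The following definition involves no random field and describes when mixing fails to prevent these errors.

\begin{definition}
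A pair measure on $A_n$ is a non-negative measure on $\{(x,y)\in A_n^2:x\neq y\}$ with both marginals at most $\mu_n$. A pairing is a sequence of pair measures $\nu_n$, defined for infinitely many $n$, whose total masses are bounded away from zero. A pairing is
\begin{enumerate}
\item hidden if $\nu_n(H_n)=0$ and $\sup\nu_n(C\times D)\to0$, the supremum being over $G$-separated sets;
\item scattered if $\nu_n$ is carried by $H_n$ and, for some constant $K$,
\[
\sup_{C,D\subset A_n}\big(\nu_n(C\times D)-K\mu_n(C)\mu_n(D)\big)\longrightarrow0 .
\]
\end{enumerate}
\end{definition}

A hidden pairing matches non-neighbors in a way that separated sets cannot detect. A scattered pairing matches neighbors, but on product sets it is dominated by independent sampling. Our main result says that these two-point obstructions are the only ones, whatever the sizes and shapes of the clusters.

\begin{prop}\label{main}
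Let $G$ and $H$ be graphs on $A$, and consider the following statements.
\begin{enumerate}
\item[(a)] For every field and all levels satisfying $D(u_n,G)$, $W_n$ is asymptotically Poisson.
\item[(b)] For every field and all levels satisfying $D(u_n,G)$ such that $\{W_n\}$ is uniformly integrable, formula \eqref{formula} holds with $\V=\V_H$.
\item[(c)] There is no hidden pairing and no scattered pairing.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If $G^2$ is thin, the three statements are equivalent.
\end{prop}

A local condition on the field is needed only if one wants smaller neighborhoods than $V_H(x)$. The stationary lattice version of condition \eqref{local} below is in \cite{SK}, Corollary 3.3.

\begin{prop}\label{index}
Suppose that $W_n$ is asymptotically Poisson and that $V(x)\subset V_H(x)$ for all but $o(f(n))$ sites. Then \eqref{formula} holds if and only if $\{W_n\}$ is uniformly integrable and
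\begin{equation}\label{local}
\sum_{x\in A_n}P\big(Z_n(x)>u_n\geq M_n(V(x)),\ M_n(V_H(x))>u_n\big)\longrightarrow0 .
\end{equation}
Suppose that these conditions hold for all levels \eqref{levels}. Then $\theta_A$ exists if and only if $\lambda_n(\V)$ has a limit $\lambda_A$ common to all these levels, and in that case $\theta_A=1-\lambda_A$.
\end{prop}

Condition \eqref{local} is void for $\V=\V_H$. Two sites counted by $W_n$ are never neighbors, so
\[
EW_n(W_n-1)\leq\sum_{(x,y)\notin H_n}P(Z_n(x)>u_n,\ Z_n(y)>u_n).
\]
Hence $\{W_n\}$ is uniformly integrable whenever this sum is bounded. The geometric conditions can be checked with the next lemma.

\begin{lem}\label{crit}
\begin{enumerate}
\item[(i)] If $H$ is thin, there is no scattered pairing. If there is no scattered pairing, then $\mu_n^2(H_n)\to0$.
\item[(ii)] Suppose that there are $c>0$ and random sets $C_n\subset A_n$ such that $P(x\in C_n,\ y\notin G_n(C_n))\geq c$ for all $(x,y)\notin H_n$. Then there is no hidden pairing.
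\item[(iii)] If there is no hidden pairing and $\mu_n^2(H_n)\to0$, then $G$ is thin.
\end{enumerate}
\end{lem}

By (i) and (iii), statement (b) forces $G$ to be thin. Likewise, (c) for $(G^2,H)$ makes $G^2$ thin, and it implies (c) for $(G,H)$. This gives an equivalence with no thinness assumption: \emph{for arbitrary graphs $G$ and $H$, statement (a) holds for all the couples $(G^j,H)$, $j\geq1$, if and only if statement (c) holds for all of them.}

\begin{ex}[The planar theorem]\label{planar}
In the situation of Lemma \ref{blocks} take $H=G$, so that $W_n$ is the number of blocks meeting $X_n$. Lemma \ref{crit}(ii) applies with $c=1/4$ to a union of blocks selected by fair coins. Together with Lemma \ref{crit}(i), this gives (c), so $W_n$ is asymptotically Poisson. Lemma \ref{blocks} gives \eqref{formula} for $\V_H$, so $\{W_n\}$ is uniformly integrable by Proposition \ref{index}.

The blocks of \cite{PMF} come from $k_n$ vertical strips, each cut into $k_n$ pieces of size asymptotic to $f(n)/k_n^2$. The remaining $o(f(n))$ sites form at most $k_n+1$ further blocks. The margins contain at most $k_nl_n(f_1(n)+f_2(n))$ sites, so Lemma \ref{blocks} applies under \eqref{pmf} and $k_n^2\ta_n\to0$. The neighborhoods used in \cite{PMF}, taken inside $A_n$, consist of lexicographically later sites within a bounded number of rows and columns. They are contained in $V_H(x)$ for all but $o(f(n))$ sites, and condition $D''$ of \cite{PMF} implies \eqref{local}. Thus Propositions \ref{main} and \ref{index} contain Proposition 3.1 of \cite{PMF}.
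\end{ex}

\begin{ex}[Graphs without blocks]
Let $G=H$, and suppose that every site has at most $b$ neighbors. Partitions into nearly equal parts show that $G^2$ is thin. Lemma \ref{crit}(ii) applies with $c=2^{-b-1}$ to a set of sites selected by fair coins. Hence (a) and (b) hold. This includes bounded degree expanders, which cannot be cut into small separated blocks by deleting $o(f(n))$ sites.
\end{ex}

\begin{ex}[The two side conditions are needed]\label{side}
Let $A_n=\{1,\dots,n\}^2$ with the lexicographic order, and let $G=H$ join sites in a common row or column. Subsquares show that $G$ is thin, whereas $G^2$ is complete. Selecting rows and columns by fair coins and taking their intersections gives $c=1/16$ in Lemma \ref{crit}(ii). So (c) holds. Put $Z_n(i,j)=U_i\wedge U'_j$ with independent uniform variables, and $u_n=1-1/n$. Then $\alpha_n=0$, but $W_n$ is the indicator of $X_n\neq\emptyset$, an event whose probability tends to $(1-e^{-1})^2$. Both (a) and (b) fail, so $G^2$ cannot be replaced by $G$ in Proposition \ref{main}.

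Next let $G=H$ be given by $m_n\to\infty$ blocks of equal size. With probability $1/m_n$ let $X_n$ consist of one uniformly chosen site in each block, and otherwise let it be empty. Then $\tau_n=1$, $\alpha_n\leq1/m_n$ and $\lambda_n(\V_H)=0$, while $P(X_n=\emptyset)\to1$. So uniform integrability does not follow from the other hypotheses.
\end{ex}

\section{Application to random fields on metric spaces}

Let $\rho_n$ be a metric on $A_n$, let $l_n,r_n>0$, and take $G_n=\{\rho_n\leq l_n\}$ and $H_n=\{\rho_n\leq r_n\}$. Mixing is then required for all pairs of sets more than $l_n$ apart, whatever their shape. We call $r_n$ \emph{admissible for $l_n$} if (a), and therefore (b), of Proposition \ref{main} holds.

\begin{definition}
A sequence $\Delta_n\geq2$ is a separation factor if there is $c>0$ such that, for every $n$ and every $l>0$, some random set $C\subset A_n$ satisfies
\[
P(x\in C,\ \rho_n(y,C)>l)\geq c\qquad\text{whenever }\rho_n(x,y)>\Delta_nl .
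\]
\end{definition}

These are the random zero sets of Arora, Lee and Naor (\cite{ALN}); see Chang, Naor and Ren (\cite{CNR}) for recent results. The constructions we use to obtain them are standard in metric embedding theory. What we add is their role for extremes.

\begin{prop}\label{metric}
Let $\Delta_n$ be a separation factor. If $r_n\geq\Delta_nl_n$ and $\mu_n^2(\rho_n\leq\Delta_nr_n)\to0$, then $r_n$ is admissible for $l_n$. One may take
\begin{enumerate}
\item[(i)] $\Delta_n=8\log(4f(n))$, for arbitrary metric spaces;
\item[(ii)] $\Delta_n=4\vee c_0d_n^{1-1/p}$, for subsets of $\mathbb R^{d_n}$ with the $\ell_p$ distance, where $p\in[2,\infty]$ and $c_0>0$ are fixed arbitrarily;
\item[(iii)] a constant, for subsets of weighted planar networks with the shortest path distance, and more generally of networks excluding a fixed minor.
\end{enumerate}
\end{prop}

The orders of growth in (i) and (ii) are optimal.

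\begin{prop}\label{sharp}
\begin{enumerate}
\item[(i)] Let $A_n=\{1,\dots,N_n\}^{d_n}$ with the $\ell_p$ distance, $p\in[2,\infty]$. Suppose that $l_n\geq2d_n^{1/p}$ and $4l_n\leq r_n=o(N_n)$. Then $r_n$ is admissible for $l_n$ if and only if
\[
\liminf_{n\to\infty}\frac{r_n}{l_nd_n^{1-1/p}}>0 .
\]
If this ratio tends to zero, some max-stable field satisfies $D(u_n,G)$ and $\lambda_n(\V_H)\to0$ for all levels, but has $\theta_A=1/2$.
\item[(ii)] There are metric spaces and radii with $\mu_n^2\big(\rho_n\leq8r_n\log(4f(n))\big)\to0$ such that (b) fails for every $l_n$ with $r_n=o(l_n\log f(n))$.
\end{enumerate}
\end{prop}

\subsection{Coordinatewise mixing}

Let $A_n$ be any finite subset of $\mathbb R^d$, with $d$ fixed, and let $l_n$ and $\ta_n$ be as in Section 2. Let $\beta_n$ be the largest proportion of sites whose $i$-th coordinate lies among $l_n$ consecutive values of $\pi_i(A_n)$, for any $i$. We measure distances in ranks:
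\[
\phi_i(x)=\mu_n\{y:\pi_i(y)\leq\pi_i(x)\},\qquad\rho_n(x,y)=\bigvee_{i=1}^d|\phi_i(x)-\phi_i(y)| .
\]

\begin{prop}\label{coord}
Let $k_n\to\infty$ be integers, and let $H_n=\{\rho_n\leq1/k_n\}$. If
\[
k_n\beta_n\leq1/2\qquad\text{and}\qquad k_n\ta_n\to0,
\]
then $W_n$ is asymptotically Poisson, so Proposition \ref{index} applies. If moreover $k_n\beta_n\to0$ and $k_n^d\ta_n\to0$, then $\{W_n\}$ is uniformly integrable. If $k_n\ta_n$ is only bounded, both the Poisson limit and \eqref{formula} for $\V_H$ can fail, even when $\{W_n\}$ is uniformly integrable.
\end{prop}

In the plane, \eqref{pmf} implies $k_n\beta_n\to0$. For sites in general position $\beta_n=l_n/f(n)$, so these are now covered. On a square grid the neighborhoods have the same order of size as the blocks of \cite{PMF}. There, for fields with uniformly integrable $\{W_n\}$, the rate $k_n^2\ta_n\to0$ is replaced by $k_n\ta_n\to0$.

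\section{Conclusion}

When $G^2$ is thin, mixing without a rate forces a Poisson number of clusters exactly when there are no hidden or scattered pairings. The local formula for the extremal index is then equivalent to uniform integrability together with \eqref{local}. This extends the planar theory to networks and metric spaces, and it shows that in high dimension the neighborhoods must be much wider than the mixing distance. Our counterexamples are arrays whose law depends on $n$. We have not characterized the couples $(G,H)$ satisfying (a) when $G$ is thin and $G^2$ is not. Example \ref{side} shows that further obstructions occur in that case.

\appendix
\section*{Appendix A: Proofs for Section 2}\refstepcounter{section}

In the appendices we often omit the index $n$.

\subsection*{Proof of Lemma \ref{rec}}

Put $R_i=B_1\cup\dots\cup B_{i-1}$, $D_i=R_i\setminus G^2(B_i)$ and $b_i=\tau_n^2\mu(B_i)\mu(G^2(B_i))$. For $S\subset A_n$, let $J_i(S)$ be the indicator that $S$ meets $B_i$ but not $G(B_i)\cap R_i$, and let $T(S)=\sum_iJ_i(S)$. With $0^0=1$, set
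\[
J_i=J_i(X),\qquad U_i=s^{T(X\cap R_i)},\qquad U_i'=s^{T(X\cap D_i)} .
\]
Since $T(X\cap R_i)=J_1+\dots+J_{i-1}$, we have $U_1=1$, $U_{m+1}=s^{T_n}$ and
\[
EU_{i+1}=EU_i-(1-s)E(J_iU_i).
\]

First, $J_iU_i=J_iU_i'$ unless $X$ meets both $B_i$ and $G^2(B_i)\setminus G(B_i)$. By \eqref{hit},
\[
|E(J_iU_i)-E(J_iU_i')|\leq b_i+\alpha_n .
\]
Second, $U_i=U_i'$ unless $X$ meets $G^2(B_i)$, and $EJ_i\leq\tau_n\mu(B_i)$. Hence
\[
EJ_i\,|EU_i-EU_i'|\leq b_i .
\]
Third, let $v(C)$ be the indicator of $X\cap C=\emptyset$, so that $v(C)v(D)=v(C\cup D)$. The variable $J_i$ is a difference of two variables $v(C)$ with $C\subset G(B_i)$. In the same way, each $J_j(X\cap D_i)$ is a difference of two variables $v(D)$ with $D\subset D_i$. Therefore
\[
U_i'=\prod_{j<i}\big(1-(1-s)J_j(X\cap D_i)\big)
\]
is a linear combination of such $v(D)$, with coefficients of total absolute value at most $3^{i-1}$. As $G(B_i)$ and $D_i$ are $G$-separated, $|\mathrm{Cov}(J_i,U_i')|\leq2\cdot3^{i-1}\alpha_n$.

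Finally, $|1-t-e^{-t}|\leq t^2\leq b_i$ for $t=(1-s)EJ_i$. These four bounds give
\[
\big|EU_{i+1}-e^{-(1-s)EJ_i}EU_i\big|\leq3b_i+3^i\alpha_n ,
\]
and the lemma follows by iteration. \qed

\subsection*{Proof of Lemma \ref{blocks}}

Let $C\subset A_n$ and delete the margins from it. At each cut, the two resulting parts of what is left are separated as in the definition of $\ta_n$, or one of them is empty. We factorize at every cut and then restore the margins. This gives
\[
\Big|P(M(C)\leq u_n)-\prod_BP(M(C\cap B)\leq u_n)\Big|\leq m_n\ta_n+2\tau_n\mu(\text{margins})=:\eps_n\to0 .
\]
If no block meets both $C$ and $D$, the product for $C\cup D$ equals the product for $C$ times the product for $D$. Hence $\alpha_n\leq3\eps_n$.

Now take $C=A_n$ and $p_B=P(M(B)>u_n)$. The displayed limit in the lemma follows from
\[
\Big|\prod_B(1-p_B)-e^{-\sum_Bp_B}\Big|\leq\sum_Bp_B^2\leq\tau_n^2\max_B\mu(B).
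\]
For any $m$, the blocks can be grouped into $m$ sets of measure at most $1/m+\max_B\mu(B)$. So $G$ is thin. \qed

\section*{Appendix B: Proofs for Section 3}\refstepcounter{section}

We first record what the absence of each obstruction gives.

\begin{lem}\label{greedy}
Suppose that there is no hidden pairing, and let $\eta>0$. There is an integer $t$ such that, for all large $n$ and every pair measure $\nu$ with $\nu(H_n)=0$, some partition $\{B_i\}$ of $A_n$ into $t$ sets satisfies $\sum_i\nu(B_i\times G_n(B_i))\leq\eta$. The bound persists under refinement.
\end{lem}

\begin{proof}
There is $c>0$ such that, for large $n$, every pair measure vanishing on $H_n$ and of mass at least $\eta$ gives mass at least $c$ to some product of $G$-separated sets. Otherwise there would be a hidden pairing.

Starting from $\nu$, delete the mass of such a product $C_j\times D_j$, and repeat until the remaining mass is below $\eta$. This takes at most $1/c$ steps. The sets $C_j$ generate a partition with at most $2^{1/c}$ parts. If $(x,y)\in C_j\times D_j$ and $x\in B_i$, then $B_i\subset C_j$ and so $y\notin G(B_i)$. Thus $\bigcup_iB_i\times G(B_i)$ avoids all the deleted products. Refinement only shrinks this union.
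\end{proof}

\begin{lem}\label{nosplit}
Suppose that there is no scattered pairing and that $D(u_n,G)$ holds. Then
\[
\sup_{C\subset A_n}P\big(\text{some }x\in X_n\cap C\text{ has a neighbor in }X_n\setminus G_n(C)\big)\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Suppose that, for infinitely many $n$, this event has probability at least $\delta>0$ for some $C$. On the event, choose one such pair of neighbors by a fixed rule. Let $\tau_n\nu_n(x,y)$ be the probability that $(x,y)$ is chosen. Since $P(x\in X)=\tau_n/f(n)$, this defines a pair measure carried by $H_n$, of mass at least $\delta/\tau_n$. For any $C',D'$, the sets $C'\cap C$ and $D'\setminus G(C)$ are $G$-separated. So \eqref{hit} gives
\[
\nu_n(C'\times D')\leq\tau_n\mu(C')\mu(D')+\alpha_n/\tau_n .
\]
Hence $\{\nu_n\}$ is a scattered pairing, a contradiction.
\end{proof}

\subsection*{Proof of Lemma \ref{crit}}

(i) A scattered pairing satisfies, for partitions with a bounded number of parts,
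\[
\nu_n(A_n^2)=\sum_i\nu_n(B_i\times H(B_i))\leq K\sum_i\mu(B_i)\mu(H(B_i))+o(1).
\]
If $H$ is thin, the masses tend to zero, which is excluded. If $\mu_n^2(H_n)\not\to0$, the restrictions of $\mu_n^2$ to the off-diagonal part of $H_n$ form a scattered pairing along a subsequence.

(ii) If $\nu(H_n)=0$, the expectation of $\nu\big(C_n\times(A_n\setminus G(C_n))\big)$ is at least $c\,\nu(A_n^2)$.

(iii) Apply Lemma \ref{greedy} to the restriction of $\mu_n^2$ to the complement of $H_n$. This gives $\sum_i\mu(B_i)\mu(G(B_i))\leq\eta+\mu_n^2(H_n)$. \qed

\subsection*{Proof of Proposition \ref{main}}

\emph{(c) implies (a) when $G^2$ is thin.} Fix $\eps>0$ and an integer $L\geq1/\eps$. Define
\[
\nu(x,y)=\frac1{L\tau_n}P(x\in X,\ y\in X,\ \sharp X\leq L)\quad\text{for }(x,y)\notin H_n,
\]
and $\nu=0$ on $H_n$. This is a pair measure. Take the common refinement of a partition given by Lemma \ref{greedy} and one given by the thinness of $G^2$. For large $n$ we obtain $B_1,\dots,B_m$, with $m$ independent of $n$, such that
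\[
\sum_i\nu(B_i\times G(B_i))\leq\eps/L,\qquad\sum_i\mu(B_i)\mu(G^2(B_i))\leq\eps .
\]
Consider three properties, each required for all $i$:
\begin{enumerate}
\item[(P1)] if $x\in X\cap B_i$ and $y\in X\cap G(B_i)$, then $x$ and $y$ are neighbors;
\item[(P2)] for $C=B_i$ and for $C=G(B_i)$, no site of $X\cap C$ has a neighbor in $X\setminus G(C)$;
\item[(P3)] $X$ does not meet both $B_i$ and $G^2(B_i)\setminus G(B_i)$.
\end{enumerate}
Property (P1) fails with probability at most $P(\sharp X>L)+L\tau_n\cdot\eps/L\leq2\tau_n\eps$. Property (P2) fails with probability $o(1)$, by Lemma \ref{nosplit}. Property (P3) fails with probability at most $\tau_n^2\eps+m\alpha_n$, by \eqref{hit}.

Suppose that all three hold, and let $x\in X\cap B_i$. By (P1) and (P2), the set of neighbors of $x$ in $X$ is exactly $X\cap G(B_i)$. Let $y$ belong to this set and let $z\in X$ be a neighbor of $y$. Then $z\in G^2(B_i)$ by (P2), so $z\in G(B_i)$ by (P3), and $z$ is a neighbor of $x$. Thus $H_n$ is an equivalence relation on $X$, and $W_n$ is the number of its classes.

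If $X$ meets $B_i$, then $X\cap B_i$ lies in the single class $X\cap G(B_i)$. The index $i$ is counted by the variable $T_n$ of Lemma \ref{rec} exactly when $B_i$ is the first part meeting that class. So $T_n$ is also the number of classes. Lemma \ref{rec} now gives, for $0\leq s\leq1$,
\[
\limsup_n\big|Es^{W_n}-e^{-(1-s)ET_n}\big|\leq(2\tau+4\tau^2)\eps .
\]

Let $W_n$ converge in law to $W$ along a subsequence. Since $ET_n\leq\tau_n$, there is $\kappa_\eps\in[0,\tau]$ such that $|Es^W-e^{-(1-s)\kappa_\eps}|\leq(2\tau+4\tau^2)\eps$ for all $s\in[0,1]$. Let $\eps\to0$ along a sequence on which $\kappa_\eps$ converges. It follows that $W$ is Poisson.

\medskip
\emph{(a) implies (b).} Every subsequence has a further one along which $W_n$ tends to a Poisson law, with mean $\kappa$ say. Along it, $P(M(A_n)\leq u_n)\to e^{-\kappa}$, and $EW_n\to\kappa$ by uniform integrability.

\medskip
\emph{(b) implies (c).} Assume (b). We use three fields. In each of them $\sharp X$ has a bounded second moment, so $\{W_n\}$ is uniformly integrable.

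\smallskip
\emph{Step 1: $\mu_n^2(H_n)\to0$.} Take independent unit Fr\'echet variables and $\overline F(u_n)=1/f$, where $f=f(n)$. Then $\alpha_n=0$ and $P(X=\emptyset)\to e^{-1}$, so (b) gives $EW_n\to1$. Since $e^{-t}\leq1-t/2$ on $[0,1]$,
\[
EW_n=\frac1f\sum_x\Big(1-\frac1f\Big)^{\sharp V_H(x)}\leq1-\frac14\Big(\mu_n^2(H_n)-\frac1f\Big).
\]
The claim follows.

\smallskip
\emph{Step 2: there is no hidden pairing.} Given a pair measure $\nu=\nu_n$, put
\[
a_x=\frac1f-\frac12\sum_y(\nu(x,y)+\nu(y,x))\geq0 .
\]
With independent unit Fr\'echet variables $Y_x$ and $Y_{xy}$, define the max-stable field
\begin{equation}\label{twin}
Z_n(x)=f\cdot\Big(a_xY_x\vee\bigvee_y\tfrac12\nu(x,y)Y_{xy}\vee\bigvee_y\tfrac12\nu(y,x)Y_{yx}\Big).
\end{equation}
Where $\nu_n$ is not defined, use $\nu_n=0$. For $u>0$,
\begin{equation}\label{void}
P(M(C)\leq u)=\exp\Big(-\frac fu\big(\mu(C)-\tfrac12\nu(C\times C)\big)\Big).
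\end{equation}
So the margins are unit Fr\'echet, and \eqref{levels} means $f/u_n\to\tau$. The variable $\sharp X$ is at most twice a sum of independent indicators with bounded total mean.

Suppose that the pairing is hidden. Then \eqref{void} gives $\alpha_n\to0$. Distinct neighbors carry independent variables, so $\lambda_n(\V_H)\leq\tau_n\mu_n^2(H_n)\to0$. On the other hand,
\[
P(M(A_n)\leq u_n)=\exp\big(-\tau(1-\tfrac12\nu_n(A_n^2))\big)+o(1).
\]
This contradicts \eqref{formula}.

\smallskip
\emph{Step 3: there is no scattered pairing.} Suppose that $\{\nu_n\}$ is scattered, with masses at least $\delta>0$ and constant $K\geq1$. Let $\eta_n\to0$ be the supremum in the definition.

We first approximate $\nu=\nu_n$ by a measure with bounded density. This is a case of the dense model theorem of Green and Tao (\cite{GT}), and we follow the minimax proof of Gowers (\cite{Go}) and Reingold et al.\ (\cite{RTTV}). Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1_{C\times D}$. By the finite-dimensional minimax theorem,
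\begin{equation}\label{minimax}
\min_{0\leq w\leq K}\max_{C,D}\Big|\nu(C\times D)-\int_{C\times D}w\,d\mu^2\Big|=\max_{g\in\mathcal G}\Big(\int g\,d\nu-K\int g^+d\mu^2\Big).
\end{equation}
Write $g\in\mathcal G$ as the expectation of a random function $\pm\mathbf 1_{C\times D}$, and let $\hat g$ be the average of $t$ independent copies. Then $E|\hat g-g|\leq t^{-1/2}$ at every point. The function $\hat g^+$ takes values in $[0,1]$ and is constant on each of at most $4^t$ product sets that partition $A_n^2$. Therefore
\[
\int g\,d\nu\leq E\int\hat g^+d\nu\leq KE\int\hat g^+d\mu^2+4^t\eta_n\leq K\int g^+d\mu^2+Kt^{-1/2}+4^t\eta_n .
\]
As $t$ is arbitrary, \eqref{minimax} tends to zero. By Step 1 we may set the minimizer $w$ equal to zero on $H_n$. We obtain a measure $\omega\leq K\mu^2$ with $\omega(H_n)=0$ and
\[
\gamma_n:=\max_{C,D}|\nu(C\times D)-\omega(C\times D)|\longrightarrow0 .
\]

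Let $Q$ be the law of the exceedance set in Step 1, and let $[S]$ denote the unit mass at the set $S$. Put $c=1/(6K)$ and
\[
Q'=Q+c\sum_{x\neq y}\big(\nu(x,y)-\omega(x,y)\big)\big([\{x,y\}]-[\{x\}]-[\{y\}]+[\emptyset]\big).
\]
For $f\geq2$, the $Q$-masses of $\emptyset$, $\{x\}$ and $\{x,y\}$ are at least $1/4$, $e^{-1}/f$ and $e^{-1}/f^2$. The perturbation lowers them by at most $cK$, $2c/f$ and $2cK/f^2$, respectively. It preserves the total mass and the probability of containing any given site. So $Q'$ is a probability law under which each site is included with probability $1/f$.

Draw $X$ from $Q'$, or from $Q$ where $\nu_n$ is not defined. Then draw $Z_n(x)$ from the unit Fr\'echet law conditioned to exceed $u_n$ if $x\in X$, and conditioned not to exceed it otherwise. This field has unit Fr\'echet margins, $\tau_n=1$, and
\[
Q'(X\cap C=\emptyset)=Q(X\cap C=\emptyset)+c\,(\nu-\omega)(C\times C).
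\]
Hence $\alpha_n\leq3c\gamma_n\to0$ and $P(X=\emptyset)\to e^{-1}$. The integral of $W_n$ against $[\{x,y\}]-[\{x\}]-[\{y\}]+[\emptyset]$ is $-1$ for neighbors and $0$ for non-neighbors. The mean of $W_n$ under $Q$ is at most $1$, so its mean under $Q'$ is at most $1-c\delta$. This contradicts \eqref{formula}. \qed

\subsection*{Proof of Proposition \ref{index}}

Let $S_n$ be the sum in \eqref{local}, and let $\kappa_n=-\log P(W_n=0)$. The exceptional sites contribute $o(1)$ to each sum, so
\[
\tau_n(1-\lambda_n(\V))=EW_n+S_n+o(1).
\]
Along a subsequence on which $W_n$ tends to a Poisson law with mean $\kappa$, we have $\kappa_n\to\kappa\leq\liminf EW_n\leq\tau$. Thus $\limsup\kappa_n\leq\tau$ and $\liminf(EW_n-\kappa_n)\geq0$. Consequently \eqref{formula} holds if and only if $S_n\to0$ and $EW_n-\kappa_n\to0$.

The last relation says that the means converge to the mean of the limit along every weakly convergent subsequence. For a tight sequence of non-negative integrable variables, this is equivalent to uniform integrability. The assertion on $\theta_A$ follows from \eqref{formula} and the definition of $\theta_A$. \qed

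\section*{Appendix C: Proofs for Section 4}\refstepcounter{section}

\subsection*{Proof of Proposition \ref{metric}}

The random sets with $l=l_n$ exclude hidden pairings for $(G,H)$, by Lemma \ref{crit}(ii). Those with $l=r_n$ exclude hidden pairings for $(H,H')$, where $H'_n=\{\rho_n\leq\Delta_nr_n\}$. So $H$ is thin, by Lemma \ref{crit}(iii). Hence there is no scattered pairing, and $G^2\subset H$ is thin. Proposition \ref{main} gives admissibility. It remains to verify the separation factors.

(i) We use the exponential shifts of Miller, Peng and Xu (\cite{MPX}). Let $\xi_z$, $z\in A_n$, be independent exponential variables with mean $4l$. Partition $A_n$ by assigning each $x$ to the site $z$ with the largest score $\xi_z-\rho(x,z)$. This site satisfies $\rho(x,z)\leq\xi_z$. With probability at least $3/4$ all the $\xi_z$ are at most $4l\log(4f)$, and then every part has diameter at most $\Delta_nl$.

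Fix $y$. For every real $t$ we have $P(\xi_z>t+2l)\geq e^{-1/2}P(\xi_z>t)$. Condition on the other shifts and sum over $z$. This shows that, with probability at least $e^{-1/2}$, the best score at $y$ exceeds all the others by more than $2l$. In that case the closed ball of radius $l$ about $y$ lies in one part. Let $C$ be a union of parts selected by fair coins. We may take $c=(e^{-1/2}-1/4)/4$.

(ii) Put $a=1-1/p$ and fix an integer $k$ with $(2/k)^a\leq c_0/4$. Split the coordinates into $k$ groups $I_j$, possibly empty, of size at most $b=\lceil d/k\rceil$. Either $b=1$ or $b\leq2d/k$, so $b^a\leq\Delta_n/4$. With independent random signs $\sigma_i$, define $\Phi:\mathbb R^d\to\mathbb R^k$ by $\Phi_j(v)=\sum_{i\in I_j}\sigma_iv_i$. H\"older's inequality gives $\|\Phi v\|_p\leq\Delta_n\|v\|_p/4$.

By the Paley--Zygmund inequality, $|\Phi_j(v)|\geq\frac12(\sum_{i\in I_j}v_i^2)^{1/2}$ with probability at least $3/16$. These events are independent and $p\geq2$. Hence $\|\Phi v\|_p\geq\|v\|_p/2$ with probability at least $(3/16)^k$.

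Tile $\mathbb R^k$ by congruent cubes of $\ell_p$-diameter $R=\Delta_nl/4$. Select cubes by fair coins, and let $C$ consist of the sites mapped into selected cubes. A closed ball of radius $R$ meets at most $b'$ cubes, where $b'$ depends only on $k$. Let $\|x-y\|_p>\Delta_nl$. With probability at least $(3/16)^k$ we have $\|\Phi x-\Phi y\|_p>2R$, and then the cube of $\Phi x$ misses the ball of radius $R$ about $\Phi y$. That ball contains the images of all sites within distance $l$ of $y$. So we may take $c=(3/16)^k2^{-1-b'}$.

(iii) We use the padded decompositions of Abraham et al.\ (\cite{AGGNT}), which refine those of Klein, Plotkin and Rao (\cite{KPR}). For every excluded minor there is a constant $\Delta\geq2$ with the following property. For every $l>0$, each weighted graph excluding that minor has a random partition into sets of diameter at most $\Delta l$, in which any given ball of radius $l$ lies in one part with probability at least $1/2$. Selecting parts by fair coins gives $c=1/8$. \qed

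\subsection*{Proof of Proposition \ref{sharp}}

(i) Cut the cube into $m$ nearly equal slabs along the first axis. Each slab $B$ has $\mu(H(B))\leq1/m+(2r+1)/N$. So $H$ and $G^2\subset H$ are thin, and there is no scattered pairing. If the lower limit is positive, then $r_n\geq\Delta_nl_n$ for the factor in Proposition \ref{metric}(ii) with $c_0$ small enough. Lemma \ref{crit}(ii) excludes hidden pairings, and $r_n$ is admissible.

For the converse, put $h=\lfloor r\rfloor+1\leq2r$ and let $e_i$ be the unit vectors. Let $\nu$ give mass $1/(dN^d)$ to each pair $(x,x+he_i)\in A_n^2$, $1\leq i\leq d$. This pair measure vanishes on $H_n$ and has mass $1-h/N\to1$.

Let $C,D$ be non-empty and $G$-separated. Attach the cell $x+(-1,0]^d$ to each site $x$, and let $g$ be the $\ell_p$ distance to the union of the cells of $C$. Then $g=0$ on these cells, and $g\geq l-d^{1/p}\geq l/2$ on the cells of $D$. The function $g$ is $1$-Lipschitz and sign vectors have norm $d^{1/p}$, so $\sum_i|\partial_ig|\leq d^{1/p}$ almost everywhere. Hence
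\[
\frac l2\,\nu(C\times D)\leq\frac1{dN^d}\sum_{i=1}^d\int|g(z+he_i)-g(z)|\,dz\leq\frac h{dN^d}\int_{[0,N]^d}\sum_{i=1}^d|\partial_ig|\leq\frac{2r}{d^{1-1/p}},
\]
where the first integral is over the $z$ with $z,z+he_i\in[0,N]^d$. If the lower limit is zero, these measures form a hidden pairing along a subsequence, and (b) fails. If the ratio tends to zero, the field \eqref{twin} has the stated properties.

(ii) Take $3$-regular graphs on $N=N_n\to\infty$ vertices with spectral gap bounded away from zero (see \cite{HLW}). By the Poincar\'e inequality, there is a constant $K$ such that $N^{-2}\sum_{x,y}(g(x)-g(y))^2\leq K$ for every $1$-Lipschitz function $g$ on any of these graphs.

Let $A_n$ consist of $N$ copies of the graph, so that $f(n)=N^2$, and put $r_n=\frac12\log_2N$. Use the graph distance within each copy. Place sites of different copies at a common distance larger than $N+8r_n\log(4f(n))$. Then $\mu_n^2\big(\rho_n\leq8r_n\log(4f(n))\big)\leq1/N$.

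Let $\nu$ give mass $N^{-3}$ to each pair of sites in a common copy at distance greater than $r_n$. A ball of radius $r_n$ has at most $3\sqrt N$ sites, so the mass of $\nu$ tends to $1$. Taking $g=\rho_n(\cdot,C)$ gives $\nu(C\times D)\leq K/l_n^2$ for $G$-separated sets. The relation $r_n=o(l_n\log f(n))$ means that $l_n\to\infty$, so the pairing is hidden. \qed

\subsection*{Proof of Proposition \ref{coord}}

We use two consequences of the definition of $\beta=\beta_n$. First, $\mu(a<\phi_i\leq b)\leq b-a+\beta$. Second, if $\phi_i(y)-\phi_i(x)>\beta$, then at least $l_n$ values of $\pi_i(A_n)$ lie strictly between $\pi_i(x)$ and $\pi_i(y)$.

Let $1/k_n\leq s\leq1$, so that $\beta\leq s/2$. Suppose that $s<\rho(x,y)\leq2s$. After interchanging $x$ and $y$ if necessary, there are $i\leq d$ and an integer $0\leq j<2/s$ such that
\[
\phi_i(x)\in\Big(\frac{js}2,\frac{(j+1)s}2\Big],\qquad\phi_i(y)\in\Big(\frac{(j+2)s}2,\frac{(j+5)s}2\Big].
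\]
These two slabs have measures at most $s$ and $2s$, and they are separated as in the definition of $\ta_n$. There are at most $3d/s$ choices of $(i,j)$. Arguing as for \eqref{hit},
\begin{equation}\label{dyadic}
P\big(s<\rho(x,y)\leq2s\text{ for some }x,y\in X\big)\leq3d\,(2\tau_n^2s+\ta_n/s).
\end{equation}

Choose integers $q_n\to\infty$ with $q_n/k_n\to0$ and $q_n^d\ta_n\to0$. Sum \eqref{dyadic} over $s=2^j/k_n<1/q_n$, $j\geq0$. The probability that two exceedances have distance in $(1/k_n,1/q_n]$ is then at most
\[
3d\,(4\tau_n^2/q_n+2k_n\ta_n)\longrightarrow0 .
\]

Cut $A_n$ into $q_n^d$ blocks at the multiples of $1/q_n$ in each $\phi_i$. The blocks have measure at most $1/q_n+\beta$, and the margins have measure at most $dq_n\beta\to0$. By Lemma \ref{blocks} and Example \ref{planar}, the number of blocks meeting $X$ is asymptotically Poisson. The sites with some $\phi_i$ within $1/k_n$ of a multiple of $1/q_n$ have measure $O(q_n/k_n)$, so $X$ avoids them with probability tending to one. Thus, with probability tending to one, two exceedances are neighbors exactly when they share a block. On this event $W_n$ is the number of blocks meeting $X$, which proves the first assertion.

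If $k_n\beta_n\to0$ and $k_n^d\ta_n\to0$, Lemma \ref{blocks} also applies to the blocks defined by the multiples of $1/k_n$. Each of these contains at most one site counted by $W_n$. So $W_n$ is at most the number of these blocks meeting $X$, which is uniformly integrable by Example \ref{planar}.

For the last assertion, take $A_n=\{1,\dots,N\}^d$, $l_n=1$ and $k_n\leq N/2$. Then $\beta_n=1/N$ and $\rho_n(x,y)=\|x-y\|_\infty/N$. Put $h=\lfloor N/k_n\rfloor+1$, and let $\nu$ give mass $N^{-d}$ to each pair $(x,x+he_1)\in A_n^2$. This pair measure vanishes on $H_n$ and its mass tends to $1$. Sets separated in a coordinate satisfy
\[
\nu(C\times D)+\nu(D\times C)\leq h/N\leq2/k_n .
\]
By \eqref{void}, the field \eqref{twin} has $\ta_n=O(1/k_n)$ and $\theta_A=1/2$. As in Step 2 of Appendix B, $\lambda_n(\V_H)\to0$ and $\{W_n\}$ is uniformly integrable. So \eqref{formula} fails, and by Proposition \ref{index} the count $W_n$ is not asymptotically Poisson. \qed

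\end{document}
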